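# A Short Convergence Proof for Polak's First-Order Algorithm for Semi-Infinite Min-Max and Maximum Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polak proposed an inexact linearization algorithm for minimizing $\psi(x)=\max_{y\in Y}\phi(x,y)$, with $Y$ compact. We derive both of his convergence theorems from one elementary inequality, which compares the decrease produced by the Armijo rule with that predicted for an arbitrary fixed trial step. If $\phi$ and $\nabla_x\phi$ are continuous, then every accumulation point of the iterates is stationary. If also the Hessians $\phi_{xx}$ lie between $mI$ and $MI$ on a sufficiently large convex set, and the algorithm's parameter $\delta$ satisfies $0<m\le\delta\le M$, then the cost converges linearly to its minimum, with Polak's constant. The search direction is scaled by $1/\delta$, as in his proofs. The only tools are uniform continuity, the mean value theorem and Taylor's formula.

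**Keywords:** min-max algorithms, Armijo rule, rate of convergence, maximum eigenvalue cost.

## 1 Introduction

Disturbance rejection in feedback systems, covariance estimation and the choice of interpolation points on a sphere all involve an extreme eigenvalue of a parametrized matrix (see [10]). The largest eigenvalue of a symmetric matrix $Q(x)$ is the maximum of $\langle y,Q(x)y\rangle$ over the unit sphere, so minimizing it is a semi-infinite min-max problem.

For such problems, Polak [10] gave a version of the Pshenichnyi-Pironneau-Polak algorithm in which the search direction is computed only to a fixed relative accuracy. The exact algorithm is treated in [9], rates for related min-max methods in [12], and an earlier implementable linearization method in [6]. The main results of [10] are two theorems, both numbered Theorem 3: stationarity of accumulation points, and a linear rate under strong convexity.

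The proofs in [10] use a min-max calculation on a truncated half-space, a step-size lemma and a uniform descent lemma. They also import from [9] the continuity of the optimality function, an abstract convergence theorem and a bound on the cost error. The descent lemmas assume locally Lipschitz gradients; a footnote says that continuity suffices, with a harder proof.

The closest later analyses that we know concern inexact proximal methods with an Armijo rule. Bonettini, Loris, Porta and Prato [2] and Ochs, Fadili and Brox [8] prove stationarity without Lipschitz gradients. They argue by contradiction along a subsequence of vanishing step-sizes, and then compare the inexact solution of the subproblem with the exact one. Lee and Wright [7] obtain linear rates under a relative accuracy test, through a separate step-size analysis.

In this paper, all of these steps are replaced by one inequality, Lemma 1, which holds for every trial step $t$. Letting $t\to0$ gives stationarity, and taking $t$ near $\delta/M$ gives the rate. We need no duality theorem, no directional derivatives, no continuity theorem for the optimality function and no exact solution of the subproblem. No cited result enters the proofs.

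The individual devices are classical. The step-size rule is Armijo's [1]. Freezing a trial step before passing to the limit appears in Fliege and Svaiter [3]. The lower bound in Section 3 is the inequality of B. T. Polyak [11], applied to an average of the functions $\phi(\cdot,y)$; its use for shortening rate proofs is advocated in [5]. Our contribution is the reduction of both theorems to Lemma 1. Section 4, which is not needed for either theorem, treats the inner iteration and corrects its exit test.

## 2 Convergence of a First-Order Algorithm for Semi-Infinite Min-Max Problems

Let $Y\subset\mathbb R^p$ be nonempty and compact, and let $\phi$ and $\nabla_x\phi$ be continuous on $\mathbb R^n\times Y$. The problem is

$$\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{y\in Y}\phi(x,y).\tag{1}$$

The function $\psi$ is continuous. We write vectors in $\mathbb R^{n+1}$ as $\bar\xi=(\xi^0,\xi)$, with $\xi^0\in\mathbb R$. Following [10], we fix $\delta>0$ and define

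$$\bar g(x,y)\triangleq\big(\psi(x)-\phi(x,y),\ \nabla_x\phi(x,y)\big),\qquad \bar G\psi(x)\triangleq\operatorname{conv}\{\bar g(x,y)\mid y\in Y\},\tag{2}$$

$$q(\bar\xi)\triangleq\xi^0+\frac1{2\delta}\|\xi\|^2,\qquad \theta(x)\triangleq-\min_{\bar\xi\in\bar G\psi(x)}q(\bar\xi).\tag{3}$$

The set $\bar G\psi(x)$ is compact and its elements have $\xi^0\ge0$. Hence $\theta(x)\le0$. We call $x$ *stationary* if $\theta(x)=0$.

**Algorithm 1** (Polak [10, Algorithm 2])

**Parameters.** $\alpha,\beta,\gamma\in(0,1)$, $\delta>0$. Let $T\triangleq\{1,\beta,\beta^2,\dots\}$.

**Data.** $x_0\in\mathbb R^n$.

**Step 0.** Set $i=0$.

**Step 1.** If $\theta(x_i)=0$, stop. Otherwise find $\bar\xi_i\in\bar G\psi(x_i)$ and $\bar\eta_i\in\mathbb R^{n+1}$ with

- (i) $\sigma_i\triangleq q(\bar\eta_i)>0$;
- (ii) $\langle\nabla q(\bar\eta_i),\bar\zeta-\bar\eta_i\rangle\ge0$ for all $\bar\zeta\in\bar G\psi(x_i)$;
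- (iii) $q(\bar\xi_i)\le(1+\gamma)\sigma_i$.

Set $h_i=-\eta_i/\delta$.

**Step 2.** Let $\lambda_i$ be the largest $t\in T$ such that

$$\psi(x_i+th_i)-\psi(x_i)\le-\alpha t\sigma_i.\tag{4}$$

**Step 3.** Set $x_{i+1}=x_i+\lambda_ih_i$, increase $i$ by one, and return to Step 1.

In [10], the points $\bar\xi_i,\bar\eta_i$ are called $\bar\xi_{*i},\bar\xi_{**i}$, and one requires $\eta_i^0>0$ and $\bar\eta_i\notin\bar G\psi(x_i)$ in place of (i). Since $\eta^0_i>0$ implies (i), every choice allowed there is allowed here. The factor $1/\delta$ in $h_i$ is discussed in Remark 1.

We first write out what Step 1 provides. We have $\nabla q(\bar\eta_i)=(1,-h_i)$ and $\langle\nabla q(\bar\eta_i),\bar\eta_i\rangle=\sigma_i+\frac\delta2\|h_i\|^2$. So (ii), at $\bar\zeta=\bar g(x_i,y)$, reads

$$\phi(x_i,y)-\psi(x_i)+\langle\nabla_x\phi(x_i,y),h_i\rangle\le-\sigma_i-\frac\delta2\|h_i\|^2\qquad\text{for all }y\in Y.\tag{5}$$

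By (2), there is a convex combination $f_i$ of finitely many of the functions $\phi(\cdot,y)$ such that

$$\bar\xi_i=\big(\psi(x_i)-f_i(x_i),\ \nabla f_i(x_i)\big).\tag{6}$$

Next, we denote the linearization error by

$$r(x,v)\triangleq\max_{y\in Y}\big\{\phi(x+v,y)-\phi(x,y)-\langle\nabla_x\phi(x,y),v\rangle\big\}.$$

The mean value theorem and the uniform continuity of $\nabla_x\phi$ on compact sets give

$$r(x,v)=o(\|v\|)\ \text{ as } v\to0,\ \text{ uniformly for $x$ in bounded sets.}\tag{7}$$

Finally, let

$$\Delta_i\triangleq\psi(x_i)-\psi(x_{i+1}),\qquad e_i(t)\triangleq\frac{r(x_i,th_i)}{t}-\frac\delta2\|h_i\|^2 .$$

**Lemma 1.** *The step-size $\lambda_i$ exists, $\Delta_i>0$, and*

$$\sigma_i\le\max\left\{\frac{\Delta_i}{\alpha t},\ \frac{e_i(t)}{1-\alpha}\right\}\qquad\text{for every }t\in T.\tag{8}$$

**Proof.** Let $t\in(0,1]$. Since $\phi(x_i,y)-\psi(x_i)\le0$, multiplying this term by $t$ cannot decrease it. Hence, by (5),

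$$\begin{aligned}\psi(x_i+th_i)-\psi(x_i)&\le t\max_{y\in Y}\big\{\phi(x_i,y)-\psi(x_i)+\langle\nabla_x\phi(x_i,y),h_i\rangle\big\}+r(x_i,th_i)\\&\le t\,\big(e_i(t)-\sigma_i\big).\end{aligned}\tag{9}$$

Thus (4) holds whenever $e_i(t)\le(1-\alpha)\sigma_i$. By (7), this includes all small $t$, so $\lambda_i$ exists and $\Delta_i\ge\alpha\lambda_i\sigma_i>0$. For any $t\in T$, either $e_i(t)>(1-\alpha)\sigma_i$, or (4) holds, in which case $\lambda_i\ge t$ and $\Delta_i\ge\alpha t\sigma_i$. This is (8). □

**Theorem 1.** *Let $Y$ be compact and let $\phi$, $\nabla_x\phi$ be continuous. If $\hat x$ is an accumulation point of an infinite sequence $\{x_i\}$ produced by Algorithm 1, then $\theta(\hat x)=0$.*

**Proof.** Let $x_i\to\hat x$ along an infinite set of indices $K$. The decreasing sequence $\{\psi(x_i)\}$ then converges to $\psi(\hat x)$, so $\Delta_i\to0$. Taking in (5) a $y$ with $\phi(x_i,y)=\psi(x_i)$ gives $\frac\delta2\|h_i\|\le\|\nabla_x\phi(x_i,y)\|$, so $\{h_i\}_{i\in K}$ is bounded. For each fixed $t\in T$, (8) yields

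$$\limsup_{i\in K}\sigma_i\le\frac1{1-\alpha}\,\sup_{i\in K}\frac{|r(x_i,th_i)|}{t}.$$

By (7), the right side tends to $0$ as $t\to0$. Hence $\sigma_i\to0$ along $K$. By (iii) and $\xi_i^0\ge0$, also $\bar\xi_i\to0$ along $K$.

Now evaluate the same convex combinations at $\hat x$. The point $\big(\psi(\hat x)-f_i(\hat x),\nabla f_i(\hat x)\big)$ belongs to $\bar G\psi(\hat x)$. By (6), its distance from $\bar\xi_i$ is at most $\max_{y\in Y}\|\bar g(\hat x,y)-\bar g(x_i,y)\|$, which tends to $0$ along $K$. So the closed set $\bar G\psi(\hat x)$ contains $0$, and $\theta(\hat x)=0$. □

**Remark 1.** The algorithm is printed in [10] with $h_i=-\eta_i$, but the proof of Theorem 2 there uses $h_i=-\eta_i/\delta$ (see the line after its equation (28)). The factor cannot be dropped in general. Let $Y$ be a single point, let $\psi$ be convex, and put $u=\nabla\psi(x_i)\ne0$. Then $\eta_i^0>0$ and (ii) give $\|\eta_i\|\le\|u\|$, while (iii) gives $\|u\|^2\le2\delta(1+\gamma)\sigma_i$. Hence

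$$\psi(x_i-t\eta_i)-\psi(x_i)\ge-2\delta(1+\gamma)t\sigma_i,$$

and no step along $-\eta_i$ is accepted when $2\delta(1+\gamma)<\alpha$. □

## 3 Rate of Convergence of Algorithm 1

The Hessian bounds in [10] are imposed on a "sufficiently large set". We make this precise as follows.

**Assumption 1.** *The function $\psi$ has a minimizer $\hat x$, and each $\phi(\cdot,y)$ is twice continuously differentiable. There are a convex set $C$ and constants $0<m\le\delta\le M$ such that*

**(a)** *for all $x\in C$, $y\in Y$ and $v\in\mathbb R^n$,*

$$m\|v\|^2\le\langle v,\phi_{xx}(x,y)v\rangle\le M\|v\|^2;\tag{10}$$

**(b)** *$C$ contains $\hat x$ and the segments $\{x_i+th_i\mid0\le t\le\delta/M\}$.*

**Theorem 2.** *Under Assumption 1, every iteration of Algorithm 1 satisfies*

$$\psi(x_{i+1})-\psi(\hat x)\le\left(1-\frac{\alpha\beta m}{M(1+\gamma)}\right)\big[\psi(x_i)-\psi(\hat x)\big].\tag{11}$$

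**Proof.** Since $\delta/M\le1$, there is a $t\in T$ with $\beta\delta/M<t\le\delta/M$. Taylor's formula gives $e_i(t)\le\frac12(Mt-\delta)\|h_i\|^2\le0$. So (8) gives $\sigma_i\le M\Delta_i/(\alpha\beta\delta)$.

The function $f_i$ lies below $\psi$ and inherits (10). With $v=\hat x-x_i$, it follows that

$$\psi(\hat x)\ge f_i(\hat x)\ge f_i(x_i)+\langle\nabla f_i(x_i),v\rangle+\frac m2\|v\|^2\ge f_i(x_i)-\frac1{2m}\|\nabla f_i(x_i)\|^2 .$$

Using (6), then $\xi_i^0\ge0$ and $\delta\ge m$, and then (iii), we obtain

$$\psi(x_i)-\psi(\hat x)\le\xi_i^0+\frac1{2m}\|\xi_i\|^2\le\frac\delta m\,q(\bar\xi_i)\le\frac{\delta(1+\gamma)}m\,\sigma_i\le\frac{M(1+\gamma)}{\alpha\beta m}\,\Delta_i .$$

This rearranges to (11). □

**Remark 2.** Part (b) of Assumption 1 is automatic if $C$ contains the level set $\{x\mid\psi(x)\le\psi(x_0)\}$. Indeed, let $\tau$ be the largest number in $[0,\delta/M]$ such that $\psi(x_i+th_i)\le\psi(x_i)$ for all $t\in[0,\tau]$. By (7) and (9), $\tau>0$. The segment up to $\tau$ lies in $C$, so $e_i(\tau)\le0$, and (9) gives $\psi(x_i+\tau h_i)<\psi(x_i)$. By continuity, $\tau=\delta/M$. □

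## 4 Application to the Maximum Eigenvalue of a Symmetric Matrix

We now show that the points required in Step 1 can be computed. As in [10], we use the Frank-Wolfe algorithm [4].

**Algorithm 2** (Computes $\bar\xi$ and $\bar\eta$)

**Parameters.** $\gamma\in(0,1)$, $\delta>0$.

**Data.** $x\in\mathbb R^n$, $\bar\xi\in\bar G\psi(x)$.

**Step 1.** Find a minimizer $\bar\zeta$ of $\langle\nabla q(\bar\xi),\cdot\rangle$ over $\bar G\psi(x)$. Set $\kappa=\langle\nabla q(\bar\xi),\bar\xi-\bar\zeta\rangle$ and $\bar\eta=(\xi^0-\kappa,\xi)$.

**Step 2.** If $q(\bar\xi)\le(1+\gamma)q(\bar\eta)$, exit.

**Step 3.** Replace $\bar\xi$ by a minimizer of $q$ on the segment from $\bar\xi$ to $\bar\zeta$, and return to Step 1.

**Theorem 3.** *If $\theta(x)<0$, then Algorithm 2 exits after finitely many iterations, with points that satisfy (i)–(iii) at $x$.*

**Proof.** Since $\nabla q(\bar\eta)=\nabla q(\bar\xi)=(1,\xi/\delta)$, every $\bar\omega\in\bar G\psi(x)$ satisfies

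$$\langle\nabla q(\bar\eta),\bar\omega-\bar\eta\rangle=\langle\nabla q(\bar\xi),\bar\omega-\bar\zeta\rangle\ge0,$$

which is (ii). The exit test is (iii), and it implies (i) because $q(\bar\xi)\ge-\theta(x)>0$.

Let $\varepsilon=-\gamma\theta(x)/(1+\gamma)$, let $D$ be the diameter of $\bar G\psi(x)$, and fix $s\in(0,1]$ with $sD^2\le\delta\varepsilon$. Since $q(\bar\eta)=q(\bar\xi)-\kappa$, a failed exit test means that $\kappa>\gamma q(\bar\xi)/(1+\gamma)\ge\varepsilon$. In that case

$$q\big(\bar\xi+s(\bar\zeta-\bar\xi)\big)\le q(\bar\xi)-s\kappa+\frac{s^2D^2}{2\delta}\le q(\bar\xi)-\frac{s\varepsilon}2 .$$

As $q\ge0$ on $\bar G\psi(x)$, the test can fail only finitely often. □

**Remark 3.** The point $\bar\eta$ minimizes $q$ on the hyperplane through $\bar\zeta$ with normal $\nabla q(\bar\xi)$, so it is the point used in [10]. The exit test there also demands $\eta^0>0$, and with this demand the finite termination claim [10, Theorem 4] is false. If $Y$ is a single point and $\nabla\psi(x)\neq0$, then $\bar G\psi(x)=\{(0,\nabla\psi(x))\}$, and $\eta^0=0$ at every iteration. This is why we weakened that requirement to (i). □

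Finally, let $Y$ be the unit sphere and $\phi(x,y)=\langle y,Q(x)y\rangle$, where $Q(\cdot)$ is symmetric and continuously differentiable. Put $Q_j=\partial Q/\partial x^j$ and $h=-\xi/\delta$. Then

$$\langle\nabla q(\bar\xi),\bar g(x,y)\rangle=\psi(x)-\Big\langle y,\Big(Q(x)+\sum_{j=1}^nh^jQ_j(x)\Big)y\Big\rangle .$$

In Step 1 of Algorithm 2 we may therefore take $\bar\zeta=\bar g(x,y)$, where $y$ is a unit eigenvector for the largest eigenvalue of $Q(x)+\sum_jh^jQ_j(x)$.

## 5 Conclusion

Both convergence theorems of [10] follow from inequality (8). With continuous gradients, its second term can be made arbitrarily small, which gives stationarity of accumulation points. Under Assumption 1, that term is nonpositive for one fixed trial step, which gives the linear rate with the original constant.
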